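\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,mathtools,fullpage,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{openproblem}{Open Problem}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\MAX}{\operatorname{MAX}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\PPA}{\mathsf{PPA}}
\newcommand{\PPAD}{\mathsf{PPAD}}
\newcommand{\FP}{\mathsf{FP}}
\newcommand{\Refute}{\mathsf{Refute}}
\newcommand{\EoL}{\mathsf{EndOfLine}}
\newcommand{\Lonely}{\mathsf{Lonely}}
\newcommand{\Bip}{\mathsf{Bipartite}}
\newcommand{\dd}{\mathsf d}
\newcommand{\one}{\mathbf 1_0}
\title{A Uniform Refuter for ReLU Network Depth and Its Optimality}
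\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $q$ be a prime.
A ReLU network with $K$ hidden layers whose weight denominators are prime to $q$ cannot compute the maximum of $n>q^K$ numbers.
How hard is it to find an input on which it fails?
Myrisiotis gave an efficient refuter for each fixed $K$ and asked whether, for integer weights, one polynomial-time refuter covers all depths.
We extend his refuter theorem to all depths and determine its exact cost: with $K$ part of the input, refutation is $\PPA_q$-complete for every prime $q$.
It stays complete at depth $\varepsilon\log n$, for every $\varepsilon>0$.
For integer weights it is $\PPA$-complete, so the requested refuter exists if and only if $\PPA=\FP$.
Unless $\PPAD=\FP$, the theory $\mathbf V^1$ proves no logarithmic depth lower bound for integer networks computing the maximum, although $\mathbf{VTC}^0$ proves each fixed-depth case.
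\end{abstract}

\maketitle

\section{Introduction}

A refuter for a depth lower bound receives a network that is too shallow and returns an input on which the network is wrong.
We study refuters for the function $\MAX_n(x)=\max\{x_1,\ldots,x_n\}$ on $\R^n$.
The depth of a network is its number of hidden layers.
For a prime $q$, a network is \emph{$q$-free} if its parameters are rational and no reduced denominator of a nonbias weight is divisible by $q$.

Two hidden layers compute $\MAX_n$ when all rational weights are allowed \cite{BHRSY26,TR26,Zim26}.
An integer network of depth $K$ can do so only if $n\le2^K$ \cite{HHL23}, and a $q$-free network only if $n\le q^K$ \cite{AHM25}.
Myrisiotis \cite[Theorem~1.1]{Myr26} made the last bound constructive.
For each fixed pair $q,K$ he gave a $\mathsf{TC}^0$ refuter, verified in the theory $\mathbf{VTC}^0$.
The exponent of its size grows with $K$, so the theorem gives no efficient procedure at logarithmic depth.
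His first open problem asks for a polynomial-time refuter for integer weights in the whole range $n>2^K$.

We give one refuter for all depths.
It runs in polynomial time apart from a single search for a vertex whose degree is nonzero modulo $q$.
We then show that this search cannot be avoided.

\subsection{Our Results}

Let $\Refute_q$ be the following search problem.
The input is a $q$-free network $N$ with $n$ inputs and depth $K\ge1$, where $n>q^K$.
A solution, called an \emph{error}, is a rational vector $x$ of polynomial length with $N(x)\ne\MAX_n(x)$.
Let $\Refute_\Z$ be the restriction of $\Refute_2$ to integer nonbias weights.
The class $\PPA_q$ consists of the search problems whose totality follows from counting modulo $q$.
It contains $\PPAD$, and $\PPA_2=\PPA$.
Table~\ref{tab} lists the results.

\begin{table}[ht]
\caption{The complexity of finding an error.}\label{tab}
\begin{tabular}{llll}
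\toprule
Weights & Depth & Complexity & Reference\\\midrule
$q$-free & $K$ fixed, $q^K<n$ & in $\mathsf{FTC}^0$ & \cite{Myr26}\\
$q$-free & $q^K<n$ & $\PPA_q$-complete & Theorem~\ref{i:main}\\
$q$-free & $K\le\varepsilon\log_2n$ & $\PPA_q$-complete & Theorem~\ref{i:main}\\
integer & $K\le\varepsilon\log_2n$ & $\PPAD$-hard & Theorem~\ref{i:main}\\
integer & $2^K<n$ & $\PPA$-complete & Theorem~\ref{i:int}\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Restated as Theorems~\ref{t:member} and~\ref{t:slack}]\label{i:main}
For every prime $q$, the problem $\Refute_q$ is $\PPA_q$-complete.
For every fixed $0<\varepsilon<1/\log_2q$, it remains $\PPA_q$-hard on bias-free networks of depth at most $\varepsilon\log_2n$.
It is $\PPAD$-hard on such networks with integer weights.
\end{theorem}

The next theorem settles \cite[Open Problem~1]{Myr26}, by showing it equivalent to a collapse of standard classes.

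\begin{theorem}[Restated as Theorem~\ref{t:int}]\label{i:int}
The problem $\Refute_\Z$ is $\PPA$-complete, already for bias-free networks with $n=2^K+1$.
Hence integer networks of depth at most $\lfloor\log_2(n-1)\rfloor$ have a polynomial-time refuter if and only if $\PPA=\FP$.
\end{theorem}

The same reduction explains why the exponent in \cite{Myr26} depends on the depth.
Enumerating linear regions on $q^K$ coordinates refutes in time $|N|^{O(Kq^K)}$, where $|N|$ is the code length (cf.\ \cite{FGHS26}).
For $q=2$ this exponent is optimal up to the factor $K$, unless the defining problem of $\PPAD$ has subexponential algorithms.

\begin{corollary}\label{i:exp}
Suppose that the instances of $\Refute_\Z$ of each fixed depth $K$ can be solved in time $O(|N|^{c_K})$, where $\liminf_K c_K/2^K=0$.
Then for every $\delta>0$, $\EoL$ on circuits of size $s$ can be solved in time $O(2^{\delta s})$.
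\end{corollary}

There is a matching limit on the provability half of that theorem.
We use the theory $\mathbf V^1\supseteq\mathbf{VTC}^0$ and the bounded correctness predicate $\mathsf{Computes}(N,n)$ of \cite{Myr26}.

\begin{corollary}\label{i:logic}
If $\mathbf V^1$ proves that no instance of $\Refute_q$ satisfies $\mathsf{Computes}$, then $\PPA_q=\FP$.
If it proves this merely for integer networks with $n>2^{cK}$, for some fixed integer $c\ge1$, then $\PPAD=\FP$.
\end{corollary}

\subsection{Our Techniques}

\paragraph{\emph{A flow on flags.}}
Put $d=q^K$.
The obstruction of \cite{HHL23,AHM25} is a $d$-dimensional normalized volume, equal to one for the maximum and divisible by $q$ for the network.
In \cite{Myr26} divisibility follows from commutation of cone products, a rectification identity and the Frobenius congruence.
We keep this algebraic outline.
The cone arrays of that proof have exponential length when $K$ grows, so we write the volume as a sum of determinants over flags of cells instead.
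Each identity then becomes a cancellation between adjacent flags that can be computed in polynomial time.
Together the cancellations form a flow modulo $q$.

\paragraph{\emph{Moving an error out of sight.}}
For hardness we build functions $E_z$, indexed by bit strings $z$, such that $\MAX_n-E_0$ has small depth and any point in the support of $E_z$ reveals $z$.
The main step is a small network for a sum of exponentially many differences $E_z-E_{z'}$.
Adding such sums carries the error along the edges of a succinct graph, until it remains only at the solutions of a hard search problem.

At the integer threshold, $E_z$ is a bump on a simplicial cone.
Far below the threshold, $E_z$ is the least error among a few approximations of the maximum, selected by a codeword of $z$.
These supports overlap, and the network separates them by running a list-recovery algorithm.

\subsection{Other Related Work}

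\paragraph{\emph{Refuters and verification.}}
Constructive separations were studied in \cite{CJSW21}.
Li, Li and Ren \cite{LLR26} classify refuters for resolution lower bounds as total search problems.
Deciding equivalence of ReLU networks is coNP-complete \cite{SHR25}, and verification is hard when parameterized by the input dimension \cite{FGHS26}.
Those results concern whether an error exists, whereas here one always does.
The hardness of approximate Sperner problems \cite{GRRS24} is an analogue of our hardness below the threshold.
Cheng \cite{Che26} studies which integer multiples of the maximum have integer networks of depth two.

\paragraph{\emph{Borrowed tools.}}
Our commutation witness is Steenrod's cup-one product \cite{Ste47}, with coefficients as in tropical cohomology \cite{IKMZ19}.
The normal form of Section~\ref{s:cube} uses Bennett's uncomputation \cite{Ben73}.
The square identity of Section~\ref{s:int} is a case of the valuation identities exploited in \cite{BBHSY26}.
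Large gating weights are used to approximate the maximum in \cite{SRV24}.
Our code combines the expanders of \cite{GUV09} with recursive decoding in the manner of \cite{NPR11}.

\subsection{Discussion}

The numerical bound $n\le q^K$ is due to \cite{AHM25}; our results concern the search for errors.
The completeness theorems are unconditional, while their consequences for algorithms and theories depend on the stated assumptions.
We do not formalize our reductions in bounded arithmetic.
The range of depths in Theorem~\ref{i:main} is essentially the largest possible.
At depth $o(\log n)$, enumeration takes time $2^{|N|^{o(1)}}$, so hardness there would give subexponential algorithms for $\PPAD$.

\subsection{Open Problems}

\begin{openproblem}
Does $\mathbf V^1$, extended by the counting principle modulo $q$ for polynomial-time partitions, prove the $q$-free lower bound uniformly in $K$?
\end{openproblem}

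\begin{openproblem}
For integer networks of fixed depth $K$, is the best exponent of order $2^K$ or of order $K2^K$?
\end{openproblem}

\subsection*{AI Disclosure}
The proofs and the text of this paper were produced by an AI system.

\subsection{Paper Organization}

Section~\ref{s:pre} records conventions and imported facts.
Section~\ref{s:member} constructs the uniform refuter.
Section~\ref{s:cube} puts the hard search problems into a common form.
Sections~\ref{s:int} and~\ref{s:slack} turn that form into networks, at the integer threshold and far below it.
Section~\ref{s:cor} proves the corollaries.

\section{Preliminaries}\label{s:pre}

Write $v^+=\max(0,v)$, and write $[P]\in\{0,1\}$ for the truth value of $P$.
Networks are layered, have an affine output, and are coded by listing all parameters in binary.
In particular $n\le|N|$.
The identity $v=v^+-(-v)^+$ carries values through layers.
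The maximum or minimum of $k$ values costs $\lceil\log_2k\rceil$ layers, with integer weights and no biases.

All reductions are polynomial-time many-one reductions between search problems.
The polynomial that limits the length of an error is any fixed one large enough for Section~\ref{s:member}.
Our hardness reductions decode errors of every length.

We use three problems in which a circuit lists the neighbors of each vertex.
\begin{itemize}
\item $\Bip_q$: given a bipartite graph of polynomial degree and a vertex whose degree is nonzero modulo $q$, find another such vertex.
\item $\Lonely_q$: given a family of disjoint $q$-element subsets of $V=\{0,\ldots,q-1\}^\ell$ and a set $V^*$ of uncovered vertices with $0<|V^*|<q$, find an uncovered vertex outside $V^*$.
\item $\EoL$: given a directed graph with all in- and outdegrees at most one, and a vertex with an outgoing but no incoming arc, find another vertex whose two degrees differ.
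\end{itemize}
The size of an instance is the number of inputs, outputs and fan-in-two gates of its circuits.

\begin{fact}[\cite{Pap94,GKSZ20,Hol21}]
$\EoL$ is $\PPAD$-complete.
For every prime $q$, both $\Bip_q$ and $\Lonely_q$ are $\PPA_q$-complete.
\end{fact}

The remaining facts are needed only in Section~\ref{s:slack}.

\begin{fact}[{\cite[Proposition~17]{TR26}}]\label{f:two}
For every $r\ge1$, the function $(r-1)!\,\MAX_r$ has a bias-free integer network of depth two.
\end{fact}

\begin{fact}[\cite{AKS83}]\label{f:aks}
A comparator network of depth $O(\log r)$ that sorts $r$ numbers can be constructed in time polynomial in $r$.
\end{fact}

\begin{fact}[{\cite[Theorem~3.3]{GUV09}}]\label{f:guv}
Let $\F$ be a finite field, let $P\in\F[Y]$ be irreducible of degree $\lambda$, and let $h\ge2$ and $m\ge1$.
For $f\in\F[Y]$ of degree less than $\lambda$, put $f_i=f^{h^i}\bmod P$ and
\[
\mathcal N(f)=\{(y,f_0(y),\ldots,f_{m-1}(y)):y\in\F\}.
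\]
For any $r\le h^m$ distinct such polynomials, the union of the sets $\mathcal N(f)$ has at least $(|\F|-(\lambda-1)(h-1)m)\,r$ elements.
\end{fact}

\section{A Refuter for All Depths}\label{s:member}

Let $N$ be an instance of $\Refute_q$, and put $d=q^K<n$.
Let $R$ be the ring of rationals with denominator prime to $q$; it maps onto $\F_q$.
Set all inputs after the first $d$ to zero and delete all biases.
Call the resulting function $f$, and put $M(y)=\max(0,y_1,\ldots,y_d)$.
Write $g_b$ for the preactivation of neuron $b$ in this bias-free network, and $h_b=g_b^+$.

Since ReLU is $1$-Lipschitz, one pass through the layers computes a number $\beta$ with $|N(y,0)-f(y)|\le\beta$ for all $y$.
Both $f$ and $M$ are positively homogeneous.
So if $f(y)\ne M(y)$, then $(\kappa y,0)$ is an error of $N$ for every $\kappa>\beta/|f(y)-M(y)|$.
It therefore suffices to separate $f$ from $M$.

\subsection{Cells and Flags}

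List the coordinates $y_i$, the differences $y_i-y_j$, and then the preactivations in layer order.
A \emph{cell} is the set of all points at which this list has a given sign vector, provided that set is nonempty.
The cells are the relative interiors of the cones of a complete pointed rational fan.
This follows by induction along the list, starting from the orthants, because each function is continuous and is linear on the cones defined by its predecessors.
Write $\sigma\le\tau$ if $\sigma$ lies in the closure of $\tau$.
A cell of dimension $d$ is a \emph{chamber}.

We code a cell by its sign vector.
Freezing each ReLU according to that vector describes the cell by linear equations and strict inequalities of polynomial length.
Linear programming thus recognizes cells and computes the dimension, the facets and a rational point $p_\tau$ of each cell $\tau$.
It also finds a point with $f\ne M$ in any chamber on which the two gradients differ.
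Our goal is such a chamber.

A \emph{flag} is a chain $\phi=(\tau_0<\cdots<\tau_d)$ of cells; then $\tau_0=\{0\}$ and $\dim\tau_i=i$.
Put $o(\phi)=\operatorname{sgn}\det(p_{\tau_1},\ldots,p_{\tau_d})$.
The cones spanned by these $d$-tuples form a barycentric subdivision of the fan.
Hence for $1\le i\le d$ exactly one other flag $\phi^i$ differs from $\phi$ only in position $i$, and $o(\phi^i)=-o(\phi)$.

The flag $\phi^i$ is computable in polynomial time.
For $i<d$, search the facets of $\tau_{i+1}$.
For $i=d$, take the cell of $p_{\tau_{d-1}}-\epsilon p_{\tau_d}$.
Here and below $\epsilon>0$ is infinitesimal, and signs at such points are found by lexicographic evaluation of the network.

Let $\bar\tau\ge\tau$ be the chamber containing $p_\tau+\sum_{i=1}^d\epsilon^ie_i$.
A \emph{letter} is a continuous function $u$ that is linear on each chamber, with gradients in $R^d$.
Examples are $M$, $f$, $g_b$, $h_b$ and their $R$-linear combinations.
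Write $u_\tau$ for the gradient of $u$ on $\bar\tau$.
By continuity,
\begin{equation}\label{e:cont}
u_\tau\cdot p_\sigma=u(p_\sigma)\qquad\text{whenever }\sigma\le\tau.
\end{equation}
A word $u^{(1)}\cdots u^{(d)}$ of $d$ letters defines a function on flags,
\[
\langle u^{(1)}\cdots u^{(d)}\rangle(\phi)
=\det\bigl(u^{(1)}_{\tau_1}-u^{(1)}_{\tau_0},\ldots,u^{(d)}_{\tau_d}-u^{(d)}_{\tau_{d-1}}\bigr)\in\F_q.
\]
It is linear in each letter, and it vanishes if some letter is a linear function.
A power of a letter denotes repetition.

\begin{lemma}[The flag of the maximum]\label{l:flag}
There is exactly one flag $\phi^*$ with $\langle M^d\rangle(\phi^*)\ne0$.
It is computable in polynomial time.
\end{lemma}
\begin{proof}
Put $y_{d+1}=0$ and $e_{d+1}=0$.
The set $S(\tau)$ of indices $j\le d+1$ with $y_j=M(y)$ is constant on each cell $\tau$.
The perturbation defining $\bar\tau$ gives $M_\tau=e_{\min S(\tau)}$.
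Along a flag these sets shrink, so their minima do not decrease.
If two consecutive minima agree, the determinant is zero.
Otherwise $\min S(\tau_i)=i+1$ for all $i$, and the determinant is $\pm1$.

The second case says that $S(\tau_i)=\{i+1,\ldots,d+1\}$ for all $i$.
Equivalently, $\tau_i$ lies in the $i$-dimensional orthant $O_i=\{y:y_1,\ldots,y_i<0=y_{i+1}=\cdots=y_d\}$.
This orthant is a union of cells and has $O_{i-1}$ as a facet.
So an $(i-1)$-dimensional cell $\tau_{i-1}\subseteq O_{i-1}$ is a facet of exactly one cell in $O_i$, namely the cell of $p_{\tau_{i-1}}-\epsilon e_i$.
This determines the flag.
\end{proof}

\subsection{Local Witnesses}

An $a$-cochain is a function on chains $\sigma_0<\cdots<\sigma_a$ of cells, with values in the exterior algebra of $\F_q^d$.
We identify the top exterior power with $\F_q$.
The coboundary and the cup product are
\begin{align*}
\delta\xi(\sigma_0,\ldots,\sigma_{a+1})&=\sum_i(-1)^i\xi(\sigma_0,\ldots,\widehat{\sigma_i},\ldots,\sigma_{a+1}),\\
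(\xi\cup\zeta)(\sigma_0,\ldots,\sigma_{a+a'})&=\xi(\sigma_0,\ldots,\sigma_a)\wedge\zeta(\sigma_a,\ldots,\sigma_{a+a'}).
\end{align*}
They satisfy the Leibniz rule $\delta(\xi\cup\zeta)=\delta\xi\cup\zeta+(-1)^a\xi\cup\delta\zeta$.
For a letter $u$, put $\dd u(\sigma,\tau)=u_\tau-u_\sigma$.
Then $\delta\dd u=0$ and $\langle u^{(1)}\cdots u^{(d)}\rangle=\dd u^{(1)}\cup\cdots\cup\dd u^{(d)}$.

A \emph{witness} is an $\F_q$-valued $(d-1)$-cochain that vanishes on all chains avoiding the cell $\{0\}$.
For linear combinations $X,Y$ of words, write $X\sim Y$ if $\langle X\rangle-\langle Y\rangle=\delta\eta$ for a witness $\eta$.
Such relations can be added and scaled, together with their witnesses.

\begin{lemma}[Exchange and rectification]\label{l:local}
Let $w,w'$ be words of total length $d-2$.
For all letters $u,v$ and every neuron $b$,
\[
w\,v\,u\,w'\sim w\,u\,v\,w',\qquad w\,h_bh_b\,w'\sim w\,h_bg_b\,w'.
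\]
In both cases each value of the witness is one explicit $d\times d$ determinant.
\end{lemma}
\begin{proof}
Given a $1$-cochain $\theta$, let $\eta$ be $(-1)^{|w|}$ times the cup product of the cochains $\dd u'$ for the letters $u'$ of $w$, then $\theta$, then those for $w'$.
By the Leibniz rule, $\delta\eta$ is the same product without the sign and with $\delta\theta$ in place of $\theta$.

For the exchange take $\theta(\sigma,\tau)=\dd u(\sigma,\tau)\wedge\dd v(\sigma,\tau)$.
Expanding gives $\delta\theta=\dd v\cup\dd u-\dd u\cup\dd v$.

For rectification put $h=h_b$ and $h'=h_b-g_b=(-g_b)^+$, and take $\theta(\sigma,\tau)=h_\sigma\wedge h'_\tau$.
On each chamber one of $h,h'$ vanishes, so $h_\sigma\wedge h'_\sigma=0$.
Therefore
\[
\delta\theta(\rho,\sigma,\tau)=h_\sigma\wedge h'_\tau-h_\rho\wedge h'_\tau+h_\rho\wedge h'_\sigma
=(h_\sigma-h_\rho)\wedge(h'_\tau-h'_\sigma),
\]
that is, $\delta\theta=\dd h_b\cup(\dd h_b-\dd g_b)$.

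It remains to consider a chain with least cell $\sigma_0\ne\{0\}$.
Put $p=p_{\sigma_0}\ne0$.
By \eqref{e:cont}, every gradient difference along the chain is orthogonal to $p$.
In the exchange case all $d$ vectors of the determinant are such differences.
The determinant is then zero over $R$, and hence in $\F_q$.
In the rectification case we may assume $h_\sigma\ne0\ne h'_\tau$.
Then $g_b$ is positive on $\bar\sigma$ and negative on $\bar\tau$.
Both closures contain $p$, so $g_b(p)=0$.
By \eqref{e:cont} the vectors $h_\sigma,h'_\tau$ are orthogonal to $p$ as well, and the determinant is again zero.
\end{proof}

\begin{lemma}[Descending one layer]\label{l:layer}
Let $1\le l\le K$, and let $g=\sum_bc_bh_b$, where $b$ ranges over layer $l$ and $c_b\in R$.
For every word $w$ of $d-q^l$ activations,
\[
w\,g^{q^l}\sim\sum_bc_b\,w\,h_b^{q^l-q^{l-1}}g_b^{q^{l-1}},
\]
with a witness that can be evaluated in polynomial time.
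\end{lemma}
\begin{proof}
Put $e=q^l\le d$.
For letters $u,v$ and $0\le j\le e$, let
\[
X_j=\sum_{r=0}^j\binom jr\,w\,u^{j-r}v^r(u+v)^{e-j}.
\]
Expand the first letter $u+v$ in each word, and move the new $u$ to the left of $v^r$.
This gives $X_j\sim X_{j+1}$ with $O(e^2)$ exchanges.
Since $q$ divides $\binom er$ for $0<r<e$, we obtain $w(u+v)^e\sim wu^e+wv^e$.
Split off one neuron at a time and use $c_b^e=c_b$ in $\F_q$, to get $wg^e\sim\sum_bc_bwh_b^e$.
Now apply rectification $q^{l-1}$ times to each word, from right to left.
The witness is a linear combination of polynomially many witnesses from Lemma~\ref{l:local}.
\end{proof}

\subsection{The Flow}

\begin{theorem}[The uniform refuter]\label{t:member}
For every prime $q$, $\Refute_q$ belongs to $\PPA_q$.
\end{theorem}
\begin{proof}
A \emph{path} is a sequence $\pi=(b_K,\ldots,b_{l+1})$, where $0\le l\le K$ and $b_j$ is a neuron of layer $j$.
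Paths form a tree under extension, rooted at the empty path.
Let $c_\pi$ be the product of the weights along $\pi$, starting from the output.
Put $\Phi_\varnothing=\langle f^d\rangle$, and for a nonempty path put
\[
\Phi_\pi=c_\pi\bigl\langle h_{b_K}^{q^K-q^{K-1}}\cdots h_{b_{l+1}}^{q^{l+1}-q^l}\,g_{b_{l+1}}^{q^l}\bigr\rangle.
\]
For $l\ge1$, Lemma~\ref{l:layer} gives a polynomial-time computable witness $\eta_\pi$ with
\begin{equation}\label{e:tree}
\Phi_\pi(\phi)=\sum_{\pi'\text{ child of }\pi}\Phi_{\pi'}(\phi)+\sum_{i=1}^d(-1)^i\eta_\pi(\phi\setminus\tau_i).
\end{equation}
The term $i=0$ is absent because $\eta_\pi$ is a witness.
For $l=0$ the last letter is linear, so $\Phi_\pi=0$, and \eqref{e:tree} holds with $\eta_\pi=0$.

Define an $\F_q$-valued flow on the pairs $(\pi,\phi)$.
Send $o(\phi)\Phi_{\pi'}(\phi)$ from $(\pi,\phi)$ to $(\pi',\phi)$ for each child $\pi'$.
For $1\le i\le d$, let the flow from $(\pi,\phi)$ to $(\pi,\phi^i)$ be $(-1)^io(\phi)\eta_\pi(\phi\setminus\tau_i)$.
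The last rule is antisymmetric, since $o(\phi^i)=-o(\phi)$.
By \eqref{e:tree}, the net outflow is zero when $\pi\ne\varnothing$.
At $(\varnothing,\phi)$ it equals $o(\phi)\langle f^d\rangle(\phi)$.

Every edge joins pairs with opposite values of $(-1)^{|\pi|}o(\phi)$.
Give it the multiplicity in $\{0,\ldots,q-1\}$ that represents the flow from its positive end to its negative end.
Modulo $q$, each degree is then plus or minus the net outflow.
To obtain a simple bipartite graph, replace each copy of an edge by a private $K_{q,q}$ with one edge deleted, and join its two deficient vertices to the old endpoints.
The new vertices have degree $q$.
Strings that code no vertex are isolated.
Codes have polynomial length, and neighbors can be listed in polynomial time.

Compute $\phi^*$, and compare the gradients of $f$ and $M$ on $\bar\tau$ for its $d+1$ cells $\tau$.
A difference yields an error.
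If there is none, then $\langle f^d\rangle(\phi^*)\ne0$, and we have an instance of $\Bip_q$ with given vertex $(\varnothing,\phi^*)$.
Every solution has the form $(\varnothing,\phi)$, with $\phi\ne\phi^*$ and $\langle f^d\rangle(\phi)\ne0$.
But $\langle M^d\rangle(\phi)=0$ by Lemma~\ref{l:flag}.
So the gradients differ on $\bar\tau$ for some cell $\tau$ of $\phi$, which yields an error.
\end{proof}

\section{A Normal Form on the Boolean Cube}\label{s:cube}

A \emph{test} on $\{0,1\}^\nu$ is a function $\pm[\Gamma(z)]$, where $\Gamma$ is a CNF with at most three literals per clause.
A \emph{move} is a function $\pm(-1)^{z_i}[\Gamma(z)]$, where $\Gamma$ is such a CNF and does not mention $z_i$.
Let $\one$ be the indicator of the zero string.
For an integer $Q\ge0$, a \emph{$Q$-system} is a list of moves and tests.
Its \emph{residual} $\rho\colon\{0,1\}^\nu\to\Z$ is defined by
\begin{equation}\label{e:system}
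\one=\sum(\text{moves})+Q\sum(\text{tests})+\rho.
\end{equation}
The system \emph{encodes} a search instance if every $z$ with $\rho(z)\ne0$ yields a solution in polynomial time.
We can increase $\nu$ by multiplying \eqref{e:system} by the indicator that the new bits vanish.

\begin{lemma}[Normal form]\label{l:normal}
\textup{(a)} An $\EoL$ instance of size $s$ is encoded by a $0$-system on $O(s)$ bits, computable in polynomial time.

\textup{(b)} Fix a prime $q$.
For $j\ge1$, a $\Lonely_q$ instance of size $s$ is encoded by a $q^j$-system on $O(js)$ bits, computable in time $2^{O(j)}s^{O(1)}$.
\end{lemma}
\begin{proof}
We identify sets with their indicators.
Write $F\approx F'$ if $F-F'$ is an explicit sum of polynomially many moves.
Any two points are equivalent, by flipping one bit at a time.
If $\Gamma$ does not mention $z_i$ and $\beta$ is a Boolean function of at most two other bits, then
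\[
[\Gamma\wedge z_i=0]-[\Gamma\wedge z_i=\beta]=(-1)^{z_i}[\Gamma\wedge\beta=1]
\]
is a move.
Thus, starting from a set defined by a 3-CNF, we may evaluate a circuit gate by gate into zeroed bits without changing the equivalence class.

Let $H(v)$ list all wire values, including the inputs, of a fan-in-two circuit on input $v$.
If membership in a set $S$ is one of these wires, put $\widehat S=\{(H(v),0):v\in S\}$, where the two registers have equal length.
This set is defined by a 3-CNF.
Suppose that the wires also give membership in $S'$, a bijection $\pi\colon S\to S'$ and its inverse.
With $v$ ranging over $S$,
\[
\widehat S\approx\{(H(v),H(\pi v))\}\approx\{(0,H(\pi v))\}\approx\{(H(\pi v),H(\pi v))\}\approx\widehat{S'}.
\]
The first and third steps compute one register from the other.
The second and fourth are such computations read backwards, and the second uses $\pi^{-1}$.
In both applications below, one circuit of size $O(s)$ supplies all the required wires.

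For (a), let $S$ and $S'$ be the sets of vertices with an outgoing and with an incoming arc, respectively.
The successor map gives $\widehat S-\widehat{S'}\approx0$.
The left side is the point coding the given vertex, plus a function supported on codes of solutions.
That point is equivalent to $\one$.

For (b), let $U$ be the set of solutions.
Order each $q$-element set lexicographically, and let $S_0,\ldots,S_{q-1}$ collect the vertices in each position.
These sets are in computable bijection.
So are the sets $V_0,\ldots,V_{q-1}$ of vertices with a given first digit.
Hence
\[
q\widehat{V_0}\approx\widehat V\approx|V^*|\,\one+\widehat U+q\widehat{S_0}.
\]
Choose $0<a<q$ and an integer $a'$ with $a|V^*|=1+qa'$.
Then $\one-qc\approx-a\widehat U$, where $c=a\widehat{V_0}-a\widehat{S_0}-a'\one$ is a sum of $O(1)$ tests.
On $j$ disjoint copies of the bits, telescoping gives
\[
\one^{\otimes j}=q^jc^{\otimes j}+\sum_{l=1}^j(qc)^{\otimes(l-1)}\otimes(\one-qc)\otimes\one^{\otimes(j-l)}.
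\]
Substitute the expression for $\one-qc$ and expand.
A move multiplied by tests on other bits is a move, and there are $2^{O(j)}s^{O(1)}$ terms.
The residual is supported on tuples with a component in $\widehat U$.
\end{proof}

\section{Hardness at the Integer Threshold}\label{s:int}

All networks in this section are bias-free and have integer weights.

\subsection{Bumps in Eight Dimensions}

For $y\in\R^8$, put $b(y)=\min(y_1,\ldots,y_8)^+$.
For functions on $\R^8$, write $F\equiv F'$ if $F-F'$ has a network of depth three.
This relation is preserved by integer linear substitutions.

\begin{lemma}\label{l:eight}
We have $b\circ A\equiv b$ for every $A\in\mathrm{GL}_8(\Z)$, and $2b\equiv0$.
\end{lemma}
\begin{proof}
Put $m(y)=\min(0,y_1,\ldots,y_8)$.
Since $b=\min(y_1,\ldots,y_8)-m\equiv-m$, it suffices to treat $m$.
Let $s,t,v$ be integer linear forms, put $v'=s+t-v$, and let $w$ be the minimum of six further forms.
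As $\max(v,v')\ge\min(s,t)$,
\[
\min(v,s,t,w)+\min(v',s,t,w)=\min(v,v',s,t,w)+\min(s,t,w).
\]
The last term is a minimum of eight forms, so it has depth three.
Moreover $\min(v,v',s,t)=v+\min(0,s-v)+\min(0,t-v)$ has depth one.
So $\min(v,v',s,t,w)$ is a minimum of four functions of depth one, and it too has depth three.

Take $v=y_1$, and take $(s,t)=(y_2,0)$ or $(s,t)=(y_2,y_3)$, with $w$ the minimum of the remaining arguments of $m$.
It follows that each of the substitutions $y_1\mapsto y_2-y_1$ and $y_1\mapsto y_2+y_3-y_1$ negates the class of $m$.
Their composite $y_1\mapsto y_1+y_3$ therefore preserves it.
So do the coordinate permutations, and together these generate $\mathrm{GL}_8(\Z)$.
The first substitution also lies in this group, so $m\equiv-m$.
\end{proof}

For an integer $\alpha\ge0$, put
\[
\ell_\alpha=y_1-\alpha(y_1+y_2),\qquad\ell'_\alpha=y_2+\alpha(y_1+y_2),\qquad
b_\alpha(y)=b(\ell_\alpha,\ell'_\alpha,y_3,\ldots,y_8).
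\]
Both forms are positive exactly when $\alpha(y_1+y_2)<y_1<(\alpha+1)(y_1+y_2)$.
This happens for at most one $\alpha$, and we then say that $y$ \emph{shows} $\alpha$.

We have $b_\alpha=b\circ T^\alpha$, where $T\in\mathrm{GL}_8(\Z)$ replaces $(y_1,y_2)$ by $(\ell_1,\ell'_1)$.
Thus $b_\alpha-b=\sum_{i<\alpha}(b\circ T-b)\circ T^i$.
Fix networks for $b\circ T-b$ and $2b$ from Lemma~\ref{l:eight}.
For every $P\subseteq\{0,\ldots,W-1\}$ of even size, they give a network of depth three for $\sum_{\alpha\in P}b_\alpha$, in time polynomial in $W$.

\subsection{Selecting Bumps by a Formula}

\begin{proposition}\label{p:tight}
Let $Q\in\{0,2\}$ and $K\ge4$.
From a $Q$-system on $\nu$ bits one can construct a network of depth $K$ on $2^K+1$ inputs, such that every error yields a point of nonzero residual.
Construction and decoding take time polynomial in the length of their input, in $2^K$ and in $2^{\nu/2^K}$, with an absolute exponent.
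\end{proposition}
\begin{proof}
Put $d=2^K$, $r=d/8$, $w=\max(2,\lceil\nu/r\rceil)$ and $W=2^w$.
Pad the system to $rw$ bits.
Read $z$ as $r$ registers $z^{(l)}\in\{0,\ldots,W-1\}$, and split $y\in\R^d$ into blocks $y^{(l)}\in\R^8$.
Define
\[
E_z(y)=\min_lb_{z^{(l)}}(y^{(l)}).
\]
If $E_z(y)>0$, then $z$ can be read from the values shown by the blocks.

Fix a register $j$, distinct values $\alpha,\alpha'$, and a 3-CNF $\Gamma$ on the bits of the other registers.
We claim that
\begin{equation}\label{e:pair}
G=\sum_z[z^{(j)}\in\{\alpha,\alpha'\}]\,[\Gamma(z)]\,E_z
\end{equation}
has a network of depth $K$ within the stated bounds.
We may assume that no clause is empty, since otherwise $G=0$.
Put
\[
\varphi=b_\alpha(y^{(j)})+b_{\alpha'}(y^{(j)}),\qquad
\mu_l=\sum_{\beta<W}b_\beta(y^{(l)}),\qquad\mu=\min_{l\ne j}\mu_l.
\]
The functions $\varphi$ and $\mu_l$ have depth three, because $2$ and $W$ are even.

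Next consider each clause of $\Gamma$, and each falsifying assignment $(\beta_l)$ to the at most three registers that it mentions.
Take the positive part of the minimum of the forms $\ell_{\beta_l}(y^{(l)})$ and $\ell'_{\beta_l}(y^{(l)})$ over these registers.
Let $\gamma$ be the sum of all these terms.
Each is a difference of two minima of at most seven forms, so $\gamma$ has depth three.
We verify that
\begin{equation}\label{e:gate}
G=\min(\varphi+\gamma,\mu)-\min(\gamma,\mu).
\end{equation}
The functions $\varphi,\gamma,\mu$ are nonnegative.
If $\mu=0$, both sides vanish.
Otherwise every block $l\ne j$ shows a value $\beta_l$, and $\mu=\min_{l\ne j}b_{\beta_l}(y^{(l)})$.
If these values violate $\Gamma$, then $\gamma\ge\mu$, and again both sides vanish.
If they satisfy $\Gamma$, then $\gamma=0$.
Both sides then equal $\min(\varphi,\mu)$, because at most one summand of $\varphi$ is positive.
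Each minimum in \eqref{e:gate} is taken over $r=2^{K-3}$ functions of depth three, which proves the claim.

Now split a move according to the value of the register $j$ that contains its distinguished bit.
It becomes a signed sum of at most $W$ functions $([z^{(j)}=\alpha]-[z^{(j)}=\alpha'])[\Gamma]$, with $\Gamma$ free of that register.
Likewise, twice a test is a signed sum of functions $2[z^{(1)}=\alpha][\Gamma]$.
Write $\chi_{\alpha\alpha'}$ for the indicator that the register holds $\alpha$ or $\alpha'$, and choose a third value $\alpha''$.
The two kinds of first factor equal
\[
\chi_{\alpha\alpha''}-\chi_{\alpha'\alpha''}\qquad\text{and}\qquad\chi_{\alpha\alpha'}+\chi_{\alpha\alpha''}-\chi_{\alpha'\alpha''}.
\]
By \eqref{e:system}, the function $\sum_z(\one-\rho)(z)E_z$ is thus a signed sum of polynomially many functions \eqref{e:pair}.

Finally substitute $y_i=x_{d+1}-x_i$.
Then $\MAX_{d+1}(x)=\max(x_1,\ldots,x_d)+E_0(y)$, so
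\[
N(x)=\max(x_1,\ldots,x_d)+\sum_z(\one-\rho)(z)E_z(y)=\MAX_{d+1}(x)-\sum_z\rho(z)E_z(y).
\]
The middle expression has depth $K$.
At an error, the blocks show a string $z$ with $\rho(z)\ne0$.
\end{proof}

\begin{theorem}[The integer threshold]\label{t:int}
$\Refute_\Z$ is $\PPA$-complete, even for bias-free networks with $n=2^K+1$.
\end{theorem}
\begin{proof}
Membership is Theorem~\ref{t:member} with $q=2$.
For hardness, apply Lemma~\ref{l:normal}(b) with $q=2$ and $j=1$.
Then apply Proposition~\ref{p:tight} with the least $K\ge4$ such that $2^K\ge\nu$.
\end{proof}

\section{Hardness Far Below the Threshold}\label{s:slack}

Fix integers $c,t\ge2$, to be chosen at the end.
Let $s$ be the size of the given search instance, and put $n=s^c$.
We assume that $s$ is large in terms of $c,t,q$; smaller instances are solved directly.
Exponents of polynomials may depend on $c,t,q$, but all constants in depth bounds are absolute.

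Call a network \emph{shallow} if it is bias-free, has integer weights, is constructed in time polynomial in $s$, and has depth
\[
O(\log s+(\log n)/t)=O(1/c+1/t)\log n.
\]
We compose shallow networks only an absolutely bounded number of times in sequence.

\begin{lemma}[Two simulations]\label{l:sim}
\textup{(a)} Consider a polynomial-size circuit of depth $O(\log n)$ with binary minimum and maximum gates.
There is an integer $1\le D\le n^{O_t(1)}$ such that a shallow network computes $D$ times its outputs.

\textup{(b)} Consider a polynomial-size threshold circuit $C$ of depth $O(\log s)$.
A shallow network maps $(g,g\xi)$ to $gC(\xi)$, for all real $g\ge0$ and Boolean vectors $\xi$.
\end{lemma}
\begin{proof}
For (a), arrange the circuit in levels and cut it into slabs of $t$ levels.
Each output of a slab is a minimum of maxima of subsets of at most $2^t$ slab inputs.
By inclusion--exclusion it is an integer combination of boundedly many such maxima.
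Fact~\ref{f:two} computes $(2^t)!$ times it in two layers.
By positive homogeneity, composing the slabs multiplies these factors.

For (b), consider a gate $[\sum_iw_i\xi_i\ge\theta]$ with integer $w_i,\theta$, and put $v=\sum_iw_ig\xi_i$.
Then $g$ times the value of the gate is $(v-(\theta-1)g)^+-(v-\theta g)^+$.
\end{proof}

\subsection{Approximations with Sparse Errors}

\begin{lemma}\label{l:approx}
For polynomially bounded integers $\alpha\ge2$ there are shallow networks $u_\alpha\le\MAX_n$ such that, at each $x\in\R^n$, the inequality is strict for fewer than $n$ values of $\alpha$.
\end{lemma}
\begin{proof}
Put $p_j=\MAX_n(x)-\max(x_1,\ldots,x_j)$, so that $p_1\ge\cdots\ge p_n=0$.
For $j\ge2$ put $\Delta_j=p_{j-1}-\alpha p_j$.
For $a<b$ let
\[
\gamma_{ab}=\min(\Delta_a,-\Delta_{a+1},\ldots,-\Delta_{b-1},\Delta_b)^+,
\]
where $\Delta_a$ is omitted if $a=1$.
Two applications of Lemma~\ref{l:sim}(a) compute a positive integer multiple of $\gamma_{ab}$.
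Multiplying it by $(2\alpha+1)\alpha^n$ gives $L_{ab}\gamma_{ab}$, where $L_{ab}\ge(2\alpha+1)\alpha^n$ has polynomial length.
Define
\[
u_\alpha(x)=x_1+\sum_{a<b}\min\bigl((x_b-x_a)^+,\,L_{ab}\gamma_{ab}\bigr).
\]

Call $j$ \emph{marked} if $j=1$ or $\Delta_j>0$.
A marked index satisfies $x_j=\MAX_n(x)-p_j$.
The last marked index is the first $j$ with $p_j=0$.
So the differences $x_b-x_a=p_a-p_b\ge0$, over consecutive marked indices $a<b$, sum to $\MAX_n(x)-x_1$.
For all other pairs $\gamma_{ab}=0$.
This proves $u_\alpha\le\MAX_n$.

Suppose that $|\Delta_j|\ge p_j/2$ for all $j\ge2$.
Then $p_{j-1}\le(2\alpha+1)|\Delta_j|$.
Let $a<b$ be consecutive marked indices.
The unmarked indices between them give $p_a\le\alpha^np_{j-1}$ for $a<j\le b$.
If $a\ge2$, we also have $p_a\le2\Delta_a$.
Hence $L_{ab}\gamma_{ab}\ge p_a\ge x_b-x_a$, and $u_\alpha(x)=\MAX_n(x)$.

The supposition fails at $j$ only if $p_j>0$ and $|p_{j-1}/p_j-\alpha|<1/2$.
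For each $j$ this excludes at most one integer $\alpha$.
\end{proof}

\subsection{Short Codewords with Shallow Recovery}

Let $\lambda$ be the least power of two with $\lambda\ge s^2$.

\begin{lemma}\label{l:code}
One can construct in polynomial time a set $\Omega$ and maps $a_1,\ldots,a_k\colon\{0,1\}^\lambda\to\Omega$ with the following properties, where $A(z)=\{a_1(z),\ldots,a_k(z)\}$.

\textup{(a)} We have $|\Omega|>n$, $\log|\Omega|=O(\log n)$ and $\log k=O(\log s)$, with absolute constants.
Each predicate $a_l(z)=\omega$ is a conjunction of parity checks on $z$.

\textup{(b)} For every $B\subseteq\Omega$ with $|B|\le n$, at most $n$ strings $z$ satisfy $A(z)\subseteq B$.
A polynomial-time constructible threshold circuit of depth $O(\log s)$ lists them without repetition, given the indicator of $B$.
Its output has $n$ slots, each with a bit marking whether it is occupied.
\end{lemma}
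\begin{proof}
Let $m\le c$ be least with $\lambda^m>n$.
Let $\F$ be the smallest field of characteristic two with $|\F|\ge m\lambda^2$.
Use Fact~\ref{f:guv} with $h=\lambda$; the irreducible polynomial is found in deterministic polynomial time \cite{Sho90}.
For any $n+1$ polynomials, the union of their sets $\mathcal N(f)$ has more than $n$ elements.

For each of the $2\lambda-1$ dyadic intervals $I\subseteq\{1,\ldots,\lambda\}$, put
\[
A_I(z)=\{I\}\times\mathcal N\Bigl(\sum_{i\in I}z_iY^{i-1}\Bigr).
\]
Let $A(z)$ be the union of these sets, with its elements indexed by the pairs $(I,y)$ for $y\in\F$.
Thus $k=(2\lambda-1)|\F|$ and $|\Omega|=(2\lambda-1)|\F|^{m+1}\le2(2m)^{m+1}n^2\lambda^5$.
Since $h$ is a power of two, the field entries of each element are $\F_2$-affine in $z$.
This proves (a).

For each $I$, at most $n$ restrictions $z|_I$ satisfy $A_I(z)\subseteq B$.
Working up the dyadic tree, list the restrictions $z|_I$ for which $A_J(z)\subseteq B$ holds for every dyadic $J\subseteq I$.
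A singleton has two candidates.
A larger interval has the $n^2$ concatenations of the slots of its two halves.
Keep a candidate if its slots are occupied and $A_I(z)\subseteq B$.
Place it according to the number of kept candidates before it.
Parity and counting have threshold circuits of absolutely bounded depth, and so has each of the $1+\log_2\lambda$ stages.
\end{proof}

The next lemma is the main step.
Lemma~\ref{l:sim} sorts only up to a factor $D$, which we cannot divide out.
We therefore use the sorted values only as cutting levels and as control signals.

\begin{lemma}[Sparse sums]\label{l:sparse}
Let $Z\subseteq\{0,1\}^\lambda$.
Let $\omega_1(z),\ldots,\omega_{k'}(z)\in\Omega$, where $k'\le2k$, include all elements of $A(z)$.
Suppose that the predicates $z\in Z$ and $\omega_l(z)=\omega$ are given by polynomial-size threshold circuits of absolutely bounded depth.
Then a shallow network computes
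\[
\sum_{z\in Z}\min_{l\le k'}y_{\omega_l(z)}
\]
at every nonnegative $y\in\R^\Omega$ with at most $n$ nonzero entries.
\end{lemma}
\begin{proof}
By Fact~\ref{f:aks} and Lemma~\ref{l:sim}(a), we can compute the entries $\theta_1\ge\theta_2\ge\cdots$ of $Dy$ in decreasing order, for an integer $D\ge1$.
Note that $\theta_{n+1}=0$.
For $i\le n$ put
\[
g_i=\theta_i-\theta_{i+1},\qquad B_i=\{\omega:Dy_\omega>\theta_{i+1}\},\qquad
\cl_i(v)=(v-\theta_{i+1})^+-(v-\theta_i)^+.
\]
The function $\cl_i$ is nondecreasing, so it commutes with minima, and its values lie in $[0,g_i]$.
For $0\le v\le\theta_1$ we have $v=\sum_i\cl_i(v)$.
If $\omega\notin B_i$, then $y_\omega\le Dy_\omega\le\theta_{i+1}$, and so $\cl_i(y_\omega)=0$.
The required sum therefore equals
\begin{equation}\label{e:levels}
\sum_{i=1}^n\ \sum_{z\in Z,\ A(z)\subseteq B_i}\ \min_l\cl_i(y_{\omega_l(z)}).
\end{equation}

We have $|B_i|\le n$ and $\cl_i(Dy_\omega)=g_i[\omega\in B_i]$.
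Run the circuit of Lemma~\ref{l:code}(b) on these signals, followed by the given circuits, using Lemma~\ref{l:sim}(b) at scale $g_i$.
For every slot $\sigma$ this yields
\[
X_{i\sigma l\omega}=g_i\,[\text{slot $\sigma$ for $B_i$ holds some $z\in Z$ with $\omega_l(z)=\omega$}].
\]
Put $Y_{i\sigma l}=\sum_\omega\min(X_{i\sigma l\omega},\cl_i(y_\omega))$.
This equals $\cl_i(y_{\omega_l(z)})$ if the slot holds $z\in Z$, and zero otherwise.
Hence \eqref{e:levels} equals $\sum_{i,\sigma}\min_lY_{i\sigma l}$.
The last minimum costs $\lceil\log_22k\rceil=O(\log s)$ layers.
\end{proof}

\subsection{The Reduction}

\begin{theorem}[Hardness at small logarithmic depth]\label{t:slack}
Fix $\varepsilon>0$ and a prime $q$.
Finding an error in a bias-free network on $n$ inputs of depth at most $\varepsilon\log_2n$ is $\PPA_q$-hard for $q$-free weights, and $\PPAD$-hard for integer weights.
\end{theorem}
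\begin{proof}
By Lemma~\ref{l:sim}(a), some multiple $D\MAX_n$ with $1\le D\le n^{O_t(1)}$ has a shallow network.
For a $\Lonely_q$ instance, let $Q=q^j$, where $j\ge1$ is least such that $Q/D$ has denominator prime to $q$.
Then $j=O_t(\log n)$, and scaling the output by $Q/D$ gives a $q$-free network for $Q\MAX_n$.
For an $\EoL$ instance, let $Q=0$.
In both cases Lemma~\ref{l:normal} encodes the instance, in polynomial time, by a $Q$-system on at most $\lambda$ bits.
Pad it to $\lambda$ bits, and let $\rho$ be its residual.

Identify $\Omega$ with $\{2,\ldots,|\Omega|+1\}$, and put $e_\omega=\MAX_n-u_\omega\ge0$.
At each point, fewer than $n$ of these functions are nonzero.
For nonempty $T\subseteq\Omega$ put $E(T)=\min_{\omega\in T}e_\omega$, and let $E_z=E(A(z))$.
We construct a network for $\sum_zF(z)E_z$, for each summand $F$ of the system.

\emph{Moves.}
Let $F(z)=(-1)^{z_i}[\Gamma(z)]$, and let $z'$ be $z$ with bit $i$ flipped.
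For $0\le l\le k$ put $T_l(z)=A(z)\cup\{a_1(z'),\ldots,a_l(z')\}$.
Since $F(z')=-F(z)$ and $T_k(z')=T_k(z)$, we have $\sum_zF(z)E(T_k(z))=0$.
Moreover,
\[
E(T)-E(T\cup\{a\})=(E(T)-e_a)^+=\min_{\omega\in T}(u_a-u_\omega)^+.
\]
Telescoping along $T_0(z),\ldots,T_k(z)$ gives
\[
\sum_zF(z)E_z=\sum_{l=1}^k\sum_{a\in\Omega}\sum_{\beta\in\{0,1\}}(-1)^\beta
\sum_{z\in Z_{la\beta}}\ \min_{\omega\in T_{l-1}(z)}(u_a-u_\omega)^+,
\]
where $Z_{la\beta}=\{z:\Gamma(z),\ z_i=\beta,\ a_l(z')=a\}$.
The numbers $y_\omega=(u_a-u_\omega)^+$ are computed by shallow networks and satisfy $0\le y_\omega\le e_\omega$.
So Lemma~\ref{l:sparse} computes each innermost sum, at every $x\in\R^n$.

\emph{Tests.}
These contribute only when $Q\ne0$.
For $F=Q[\Gamma]$, apply Lemma~\ref{l:sparse} with $Z=\{z:\Gamma(z)\}$, with $\omega_l=a_l$, and with $y_\omega=Qe_\omega=Q\MAX_n-Qu_\omega$.
This is the only place where noninteger weights occur, and they are $q$-free.

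\emph{Assembly.}
The function $\MAX_n-E_0=\max_{\omega\in A(0)}u_\omega$ has a shallow network.
Add to it the networks for all summands, with their signs.
By \eqref{e:system}, the resulting network computes
\[
N=\MAX_n-\sum_z\rho(z)E_z.
\]
Its depth is $O(1/c+1/t)\log n$, which is at most $\varepsilon\log_2n$ when $c$ and $t$ are large enough.

Let $x$ be an error of $N$.
Some $z$ has $\rho(z)\ne0$ and $E_z(x)>0$.
Then $A(z)$ is contained in $B=\{\omega:e_\omega(x)>0\}$, and $|B|<n$.
Compute $B$, list the at most $n$ candidates by Lemma~\ref{l:code}, and decode each of them.
One of the results is a solution of the original instance, and solutions can be recognized in polynomial time.
\end{proof}

For $\varepsilon<1/\log_2q$ these networks satisfy $q^K<n$.
Theorems~\ref{t:member} and~\ref{t:slack} thus prove Theorem~\ref{i:main}.

\section{Fixed Depth and Provability}\label{s:cor}

\begin{proof}[Proof of Corollary~\ref{i:exp}]
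We may assume $c_K\ge1$.
Fix $K\ge4$.
Lemma~\ref{l:normal}(a) and Proposition~\ref{p:tight} reduce an $\EoL$ instance of size $s$ to a network of depth $K$ and length $O_K(s^{C}2^{Cs/2^K})$, where $C$ is absolute.
Constructing the network, running the refuter and decoding take time $O_K(s^{O(c_K)}2^{O(sc_K/2^K)})$.
Choose $K$ so that $c_K/2^K$ is small enough in terms of $\delta$.
\end{proof}

The last proof uses the following form of the classical witnessing theorem for $\mathbf V^1$.

\begin{fact}[{\cite[Proposition~10.2]{Myr26}}]\label{f:wit}
Let $C(n,N)$ be a polynomial-time predicate that provably implies validity of the network code.
If $\mathbf V^1$ proves $\forall n\ge1\,\forall N\,(C(n,N)\to\neg\mathsf{Computes}(N,n))$, then a polynomial-time function returns an error for every network satisfying $C$.
\end{fact}

\begin{proof}[Proof of Corollary~\ref{i:logic}]
In either case Fact~\ref{f:wit} gives a polynomial-time refuter for the stated class.
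Apply Theorem~\ref{t:slack}, with $\varepsilon<1/\log_2q$ in the first case and $\varepsilon<1/c$ in the second.
\end{proof}

\end{document}
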